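\documentclass[a4paper,UKenglish,cleveref,autoref,thm-restate]{lipics-v2021}

\usepackage{mathtools}
\usepackage{tikz}
\usetikzlibrary{cd}

\hideLIPIcs
\nolinenumbers

\newcommand{\N}{\mathbb N}
\newcommand{\kk}{\mathbf k}
\newcommand{\im}{\operatorname{im}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Null}{\mathrm{Null}}
\newcommand{\Mono}{\mathrm{Mono}}
\newcommand{\Epi}{\mathrm{Epi}}
\newcommand{\Exact}{\mathrm{Exact}}
\newcommand{\Cover}{\mathrm{Cover}}
\newcommand{\Sq}{\mathrm{Square}}
\newcommand{\Single}{\mathrm{Single}}
\newcommand{\Total}{\mathrm{Total}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{A Decision Procedure for Planar Diagram Chasing}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Logic and verification}
\keywords{Diagram chasing, abelian categories, decidability, pasting schemes, barcodes}

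\begin{document}

\maketitle

\begin{abstract}
This paper gives a complete decision procedure for planar diagram chases in abelian categories. Consider a finite commutative two-dimensional grid. Hypotheses may state that an object, an arrow or a composite of two arrows vanishes, that an arrow is monic or epic, that two consecutive arrows are exact, or that a unit square is a pullback or a pushout. We decide in cubic time whether a further statement of this kind follows in every abelian category. The answer is the same as for vector spaces, of arbitrary dimension, over any given field. The result extends to pasting schemes, provided that the squares involved are faces and that the sequences involved only cross at vertices with two incoming and two outgoing arrows. In the absence of hypotheses on squares, we also decide in polynomial time whether a staircase of arrows defines a connecting morphism, as in the snake lemma. The first problem becomes undecidable on three-dimensional grids.
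\end{abstract}

\section{Introduction}\label{sec:intro}

Many lemmas of homological algebra share a common form. One is given a finite commutative diagram in an abelian category, in which some arrows are monic or epic and some sequences are exact. One concludes that another arrow is monic or epic, that another sequence is exact, or that a zigzag of arrows defines a morphism. For instance, the \emph{four lemma} is about a commutative diagram with exact rows:
\begin{center}
\begin{tikzcd}[sep=scriptsize]
\cdot \rar \dar{a} & \cdot \rar \dar{b} & \cdot \rar \dar{c} & \cdot \dar{d}\\
\cdot \rar & \cdot \rar & \cdot \rar & \cdot
\end{tikzcd}
\end{center}
and states that $c$ is monic when $a$ is epic and $b$ and $d$ are monic. Such lemmas are proved by \emph{diagram chasing}. These proofs are considered routine and are often left to the reader, so one would like to leave them to a computer.

With this aim, Mahboubi and Piquerez~\cite{MP24} designed a first-order theory of diagrams in abelian categories. They showed that one can decide whether the commutativity of an acyclic diagram follows from that of given subdiagrams. Their procedure does not deal with exactness, which is the subject matter of diagram chases, and two obstacles stand in the way. First, Hutchinson~\cite{Hut73} proved that diagram chasing over unrestricted shapes is undecidable. Second, even for the rectangular diagrams of textbooks, there is no list of basic diagrams to be inspected: classifying commutative $m\times n$ grids of vector spaces, with $m,n\geq2$, is a wild problem as soon as $mn>10$~\cite[Theorem 1.3]{BBOS20}. We study the following statements.

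\begin{definition}[Clause, chase]\label{def:chase}
Let $Q$ be a finite acyclic quiver. A \emph{clause} is one of the following assertions about a commutative diagram $D$ over $Q$ in an abelian category.
\begin{itemize}
\item $\Null(p)$, for a path $p$ of length $0$, $1$ or $2$: the composite along $p$ is zero. For length $0$, this means that an object is zero.
\item $\Mono(a)$ and $\Epi(a)$, for an arrow $a$: the morphism $D(a)$ is monic, resp.\ epic.
\item $\Exact(p)$, for a path $p=(a,b)$ of length $2$: $\im D(a)=\ker D(b)$.
\item The \emph{square clauses} $\Sq_0(f)$, $\Sq_1(f)$ and $\Sq_2(f)$, for a \emph{square} $f$ made of two paths $u\to x\to v$ and $u\to y\to v$ with $x\neq y$: the total complex $0\to D(u)\to D(x)\oplus D(y)\to D(v)\to0$ is exact at $D(u)$, at $D(x)\oplus D(y)$, resp.\ at $D(v)$.
\end{itemize}
A \emph{model} of a set $\Gamma$ of clauses is a commutative diagram satisfying $\Gamma$. A \emph{chase} $(Q,\Gamma,\gamma)$ consists of a set $\Gamma$ of hypotheses and a conclusion $\gamma$, all of them clauses. It is \emph{valid} if every model of\/ $\Gamma$, in every abelian category, satisfies $\gamma$.
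\end{definition}

A square is a pullback when it satisfies $\Sq_0$ and $\Sq_1$, and a pushout when it satisfies $\Sq_1$ and $\Sq_2$. A chase can be written as a closed formula in the language of~\cite{MP24}, and it is valid when this formula follows from the theory $\mathcal T_{\mathrm{ab}}$ given there.

We call a chase \emph{planar} if $Q$ is a \emph{pasting scheme}, that is, a plane acyclic quiver with one source and one sink, both on the boundary, if the squares occurring in $\Gamma\cup\{\gamma\}$ are faces, and if the paths occurring in $\Gamma\cup\{\gamma\}$ only cross one another at vertices with two incoming and two outgoing arrows. Every chase over a two-dimensional grid is planar, whether or not its rows and columns are complexes. The present article shows that planarity removes both obstacles.

\begin{theorem}\label{thm:main}
The validity of a planar chase over a pasting scheme with $n$ arrows is decidable in time $O(n^3)$. For any field $\kk$, a planar chase is valid if and only if it holds in the category of all $\kk$-vector spaces.
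\end{theorem}

When there are no square hypotheses, we also decide in polynomial time whether a staircase of arrows defines a morphism, which covers the snake lemma (\cref{thm:connecting}). On the other hand, validity is undecidable over three-dimensional grids, and over pasting schemes if the condition on crossings is dropped at a single vertex (\cref{thm:undec}).

The proof of \cref{thm:main} does not classify diagrams. It sweeps the plane with paths and records, for each path, which bars of its barcode may be nonzero. Explicit Horn rules relate consecutive paths, and are sound in every abelian category. They are complete because two diagrams can be glued as soon as their restrictions to a common path are isomorphic. With infinite multiplicities, this only depends on which bars occur.

\Cref{sec:prelim} sets up the vocabulary of sweeps and bars. \Cref{sec:normal} cuts a planar chase into cells of four kinds, which are analyzed in \cref{sec:tiles}. \Cref{sec:dec} proves \cref{thm:main} and discusses small countermodels. \Cref{sec:connecting} deals with connecting morphisms and \cref{sec:undec} with undecidability. Related work is reviewed in \cref{sec:concl}.

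\section{Preliminaries}\label{sec:prelim}

We fix a field $\kk$. We freely argue with elements, as permitted by the Freyd--Mitchell embedding theorem~\cite{Fre64}, and often write $a$ for $D(a)$. For a set $S$ of vertices of a quiver, $\kk_S$ is the diagram with $\kk$ on $S$, zero elsewhere, and identities on the arrows within $S$. An object is \emph{built from} a finite family of objects if it has a filtration whose successive quotients are isomorphic to the members of the family, in some order. It then vanishes if and only if they all do. Running times refer to a random access machine.

\subsection{Pasting schemes}

A pasting scheme is given with its embedding in the plane. Its unique source $s$ and its unique sink $t\neq s$ lie on the unbounded face. The word \emph{face} otherwise means bounded face. We use the following standard facts~\cite{Pow90,DETT99}. A face is bounded by two paths, its left and right \emph{sides}, which only share their extremities, called the source and the sink of the face. The whole scheme has a left and a right \emph{boundary}, which are paths from $s$ to $t$. The incoming arrows at a vertex are consecutive, and ordered from left to right, and so are the outgoing ones. Two neighboring incoming, resp.\ outgoing, arrows are the last, resp.\ first, arrows of the sides of a face. A diagram commutes as soon as all its faces do.

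Two paths $(a,b)$ and $(a',b')$ with the same middle vertex \emph{cross} if $a$ is strictly to the left of $a'$ and $b$ strictly to the right of $b'$, or conversely. A path made of the two leftmost, or of the two rightmost, arrows at a vertex crosses no other.

\begin{definition}[Sweep]
A \emph{sweep} is a sequence $P_0,\dots,P_m$ of paths from $s$ to $t$, starting with the left boundary and ending with the right one, in which each path is obtained from the previous one by replacing the left side of a face with its right side.
\end{definition}

A sweep uses each face once, and each vertex or arrow lies on a nonempty set of consecutive paths.

\begin{lemma}\label{lem:sweep}
Given a set $\Pi$ of pairwise non-crossing paths of length $2$, one can compute in quadratic time a sweep such that each element of\/ $\Pi$ is contained in some $P_\tau$.
\end{lemma}

\begin{proof}
At a vertex $v\neq s,t$, order componentwise the pairs made of an incoming and an outgoing arrow. The elements of $\Pi$ with middle vertex $v$ form a chain, which we extend to a maximal chain. Each step of this chain moves one of the two arrows one position to the right. At $s$ and $t$, take the chain of all outgoing, resp.\ incoming, arrows. We start from the left boundary, and make sure that the current path $P$ uses an element of the chain at each of its vertices. Call a vertex of $P$ \emph{opening} if the next step of its chain moves the outgoing arrow, \emph{closing} if it moves the incoming one, and \emph{idle} if there is no next step.

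If all vertices are idle, $P$ is the right boundary. Otherwise, $P$ follows the right boundary up to its first non-idle vertex, which is therefore opening. Likewise, its last non-idle vertex is closing. So some opening vertex $u$ is followed by a closing vertex $w$ with only idle vertices in between. The part of $P$ from $u$ to $w$ is the left side of a face, and we replace it with the right side. This advances the chains of $u$ and $w$ by one step, discards vertices whose chains are exhausted, and brings in new vertices with their leftmost arrows. In the end, each vertex has run through its whole chain.
\end{proof}

\subsection{Pairs of filtrations}

Let $0=F_0\subseteq\dots\subseteq F_p=V$ and $0=G_0\subseteq\dots\subseteq G_q=V$ be two filtrations of an object. A \emph{type} is a pair $(i,j)$ with $1\leq i\leq p$ and $1\leq j\leq q$. Types are ordered componentwise. We define the \emph{factor} of type $(i,j)$, and the subobject attached to a down-set $L$ of types, as
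\[
Z_{ij}\coloneqq\frac{F_i\cap G_j}{F_{i-1}\cap G_j+F_i\cap G_{j-1}},
\qquad
V(L)\coloneqq\sum_{(i,j)\in L}F_i\cap G_j .
\]
A \emph{term} is an expression formed from the $F_i$ and $G_j$ with $+$ and $\cap$. The \emph{line of type $(i,j)$} is the space $\kk$ with the two filtrations that jump at $i$ and at $j$ respectively. The next lemma is a form of the classical theorems of Zassenhaus and Birkhoff.

\begin{lemma}\label{lem:birkhoff}
Each term $S$ equals $V(L)$, where $L$ is the set of types on whose lines $S$ is nonzero. For two terms $S$ and $S'$, the object $S/(S\cap S')$ is built from the factors of those types on whose lines the inclusion $S\subseteq S'$ fails.
\end{lemma}

\begin{proof}
Two chains in a modular lattice generate a distributive sublattice~\cite[Chapter III]{Bir67}. Hence $L\mapsto V(L)$ preserves unions and intersections, which gives the first claim. If a down-set $L'$ is obtained from a down-set $L$ by adding one type $(i,j)$, it follows that $V(L')/V(L)\cong(F_i\cap G_j)/(F_i\cap G_j\cap V(L))=Z_{ij}$. The second claim follows by adding types one at a time.
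\end{proof}

\subsection{Bars}\label{ssec:bars}

Let $P$ be a path with vertices $v_1,\dots,v_l$. A \emph{bar} of $P$ is a nonempty set $[v_i,v_j]$ of consecutive vertices. Let $D$ be a diagram over $P$, extended by $D(v_0)=D(v_{l+1})=0$. The \emph{filtrations of $P$ at $v_h$} are
\[
F_i\coloneqq\im\bigl(D(v_i)\to D(v_h)\bigr)\quad(i\leq h),
\qquad
G_j\coloneqq\ker\bigl(D(v_h)\to D(v_{j+1})\bigr)\quad(j\geq h-1).
\]
We identify their types with the bars $\beta=[v_i,v_j]$ containing $v_h$. The diagram $\kk_\beta$ gives the line of type $\beta$.

For $h\leq h'$, the map $\varphi\colon D(v_h)\to D(v_{h'})$ has kernel $G_{h'-1}$. For $i\leq h$ and $j\geq h'-1$, it sends $F_i\cap G_j$ onto its analogue at $v_{h'}$. This has two consequences. First, images and preimages of terms by $\varphi$ are terms, independent of $D$. Second, the factor of type $\beta$ does not depend, up to isomorphism, on the vertex of $\beta$ at which it is computed. We denote it $B_\beta(D)$. By \cref{lem:birkhoff}, computing it in the opposite category gives the same object.

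For a path $p=(a,b)$, we introduce the auxiliary clause $\Cover(p)$, meaning $\ker b\subseteq\im a$. The clauses $\Null$, $\Mono$, $\Epi$, $\Exact$ and $\Cover$ are the \emph{path clauses}.

\begin{lemma}\label{lem:pathclause}
A path clause about a subpath of $P$ holds in $D$ if and only if $B_\beta(D)=0$ for each bar $\beta$ such that $\kk_\beta$ violates the clause.
\end{lemma}

\begin{proof}
The clause consists of one or two inclusions between terms at a single vertex. Apply \cref{lem:birkhoff}.
\end{proof}

\section{A normal form for planar chases}\label{sec:normal}

\begin{definition}[Normal scheme]
A \emph{normal scheme} is a pasting scheme, with at least one face, whose faces are divided into \emph{triangles}, which have a side of length one, and squares of two kinds, \emph{meets} and \emph{joins}. Some vertices are marked as \emph{centers}. A center has two incoming and two outgoing arrows, and is the sink of a meet and the source of a join. These two faces form a \emph{butterfly}:
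\begin{center}
\begin{tikzcd}[row sep=tiny, column sep=small]
& e \dlar \drar & \\
u_1 \drar & & u_2 \dlar\\
& v \dlar \drar & \\
w_2 \drar & & w_1 \dlar\\
& c &
\end{tikzcd}
\end{center}
whose \emph{diagonals} are the paths $u_1\to v\to w_1$ and $u_2\to v\to w_2$. The \emph{cells} are the butterflies and the faces outside butterflies.
\end{definition}

A diagram over a normal scheme, or over a part of it, is \emph{admissible} if it is commutative, its meets are pullbacks of monomorphisms, its joins are pushouts of epimorphisms, and its diagonals have zero composite. Models over a normal scheme are always required to be admissible. A set of clauses is \emph{normal} if it consists of
\begin{itemize}
\item path clauses, whose paths are not diagonals and do not cross one another;
\item clauses $\Sq_2$ for meets, $\Sq_0$ for joins, and $\Exact$ for diagonals.
\end{itemize}

Call a planar chase \emph{regular} unless its conclusion is about a path which does not occur in $\Gamma$ and crosses a path occurring in $\Gamma$. In a regular chase, two paths which cross have zero composite by hypothesis. Other chases are dealt with in \cref{ssec:proofmain}.

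\begin{proposition}\label{prop:normal}
From a regular planar chase $(Q,\Gamma,\gamma)$, one can compute in quadratic time a normal scheme $Q^\sharp$ of linear size and two sets $\Gamma^\sharp$ and $\gamma^\sharp$ with normal union, the latter having at most four elements, with the following property. In every abelian category, the models of\/ $\Gamma$ correspond, up to isomorphism, to those of\/ $\Gamma^\sharp$, and $\gamma$ holds in a model if and only if $\gamma^\sharp$ holds in its counterpart.
\end{proposition}

\begin{proof}
The centers are the vertices where two paths of the chase cross. We proceed in three steps.

\emph{Step 1.} Subdivide each arrow $a\colon u\to v$ as $u\to a^-\to a^+\to v$. Require these three arrows to be respectively epic, both monic and epic, and monic. Thus $a^-$ carries the coimage of $a$ and $a^+$ its image.

\emph{Step 2.} Let $f$ be a face of $Q$, with source $u$, sink $v$, first arrows $b,b'$ and last arrows $a,a'$. If $f$ occurs in a square clause or if $v$ is a center, add inside $f$ a vertex $f^\wedge$ with arrows to $a^+$ and $a'^+$. This creates a meet, so that $f^\wedge$ carries $\im a\cap\im a'$. If $f$ occurs in a square clause or if $u$ is a center, add a vertex $f^\vee$ with arrows from $b^-$ and $b'^-$. This creates a join, so that $f^\vee$ carries $D(u)/(\ker b+\ker b')$. If some vertex was added, draw an arrow $\delta_f$ from $f^\vee$, or from $u$ if $f^\vee$ is absent, to $f^\wedge$, or to $v$ if $f^\wedge$ is absent.

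The result is a pasting scheme. To see that it is acyclic, take an integer function $h$ on the vertices of $Q$ that increases along arrows. Give $b^-$, $f^\vee$, $f^\wedge$ and $a^+$ the values $h(u)+0.1$, $h(u)+0.2$, $h(v)-0.2$ and $h(v)-0.1$.

\emph{Step 3.} Cut each face other than the meets and joins into two triangles, by an arrow from its source to its sink. Add an arrow from $s$ to $t$ in the unbounded face, so that there is at least one face.

In a commutative diagram over $Q$, the map $D(u)\to D(v)$ across a face kills $\ker b+\ker b'$ and lands in $\im a\cap\im a'$. Hence the diagram extends, uniquely up to isomorphism, to an admissible diagram over $Q^\sharp$ satisfying the requirements of Step~1, and each such diagram arises in this way. It remains to translate clauses.

The clauses $\Mono(a)$, $\Epi(a)$ and $\Null(a)$ become $\Mono(u\to a^-)$, $\Epi(a^+\to v)$ and $\Null(a^+)$. A path $(a,b)$ through $v$ becomes $a^+\to v\to b^-$. A clause $\Null$ on a diagonal is dropped, being part of admissibility. The clauses $\Sq_0(f)$ and $\Sq_2(f)$ become the same clauses for the join and the meet of $f$ respectively.

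Finally, let $f$ have sides $(b,a)$ and $(b',a')$. The clause $\Sq_1(f)$ says that each pair $(\xi,\eta)$ with $a\xi=a'\eta$ has the form $(b\omega,b'\omega)$. We claim that it is equivalent to
\[
\Mono(\delta_f)\ \wedge\ \Epi(\delta_f)\ \wedge\ \Cover(b,a)\ \wedge\ \Cover(b',a').
\]
Assume $\Sq_1(f)$. Then $\delta_f$ is epic, and the pairs $(\xi,0)$ and $(0,\eta)$ give the last two clauses. If $ab\omega=0$, write $(b\omega,0)=(b\omega',b'\omega')$. Then $\omega=(\omega-\omega')+\omega'$ lies in $\ker b+\ker b'$, so $\delta_f$ is monic. Conversely, since $\delta_f$ is epic, it suffices to reach the pairs with $a\xi=a'\eta=0$. Write $\xi=b\omega$. Since $\delta_f$ is monic, $\omega\in\ker b+\ker b'$, so we can choose $\omega\in\ker b'$. This reaches $(\xi,0)$, and $(0,\eta)$ is reached likewise. The two paths in the $\Cover$ clauses run along a face of $Q$, so they cross no other.
\end{proof}

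\section{Tiles}\label{sec:tiles}

Consider a normal scheme with $n$ arrows and a normal set of clauses. Split each center into two vertices, one with its left arrows and one with its right arrows. Each butterfly then becomes a face. Applying \cref{lem:sweep} and merging the centers again, we get paths $P_0,\dots,P_m$ which sweep the scheme one cell at a time. We call $P_{\tau-1}\cup P_\tau$ the \emph{$\tau$-th block}. A clause \emph{lies in} this block if it is a path clause about a subpath of $P_{\tau-1}$ or of $P_\tau$, or if it is about a meet, a join or a diagonal of the cell of the block. Each of our clauses lies in some block.

\begin{lemma}[Local analysis]\label{lem:local}
For each block $P\cup P'$, there is an explicit list of $O(n^2)$ admissible diagrams of $\kk$-vector spaces over the block, called \emph{tiles}. The restriction of a tile to $P$, or to $P'$, is a direct sum of at most two distinct diagrams $\kk_\beta$, and we call these $\beta$ the \emph{bars of the tile} on this path. To each admissible diagram $D$ over the block, in any abelian category, one can attach objects $Z_T(D)$ indexed by the tiles, so that:
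\begin{enumerate}
\item\label{it:bars} for each bar $\beta$ of $P$, resp.\ $P'$, the object $B_\beta(D)$ is built from the $Z_T(D)$ such that $\beta$ is a bar of $T$ on $P$, resp.\ $P'$;
\item\label{it:clauses} a clause lying in the block holds in $D$ if and only if $Z_T(D)=0$ for each tile $T$ which violates it.
\end{enumerate}
The bars of a tile, and the clauses it violates, do not depend on $\kk$.
\end{lemma}

\begin{proof}
For path clauses, Point~\ref{it:clauses} follows from Point~\ref{it:bars} and \cref{lem:pathclause}. We examine the four kinds of cells.

\proofsubparagraph{Triangles.}
Say that $P'$ contains the side of length one, so that its vertices are among those of $P$. The tiles are the $\kk_\beta$ for the bars $\beta$ of $P$, and we set $Z_{\kk_\beta}(D)\coloneqq B_\beta(D)$. The restriction of $\kk_\beta$ to $P'$ is $\kk_{\beta\cap P'}$. At each vertex of $P'$, the filtrations of $P$ refine those of $P'$. Point~\ref{it:bars} thus follows from \cref{lem:birkhoff}.

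\proofsubparagraph{Meets.}
Let $P$ go through $e\to u_1\to v$ and $P'$ through $e\to u_2\to v$. Both continue with the vertices $v=v_1,\dots,v_r$. Set $V\coloneqq D(v)$ and $U_\epsilon\coloneqq D(u_\epsilon)\subseteq V$ for $\epsilon\in\{1,2\}$, so that $D(e)=U_1\cap U_2$.

If $\beta$ ends at $e$, $u_1$ or $u_2$, then $B_\beta(D)=0$ because the next arrow is monic. No tile has such a bar. A bar $\beta$ lying strictly before $e$, or strictly after $v$, has the same factor on both paths. We take $\kk_\beta$ as a tile and attach this factor to it. If a bar $\beta$ of $P$ contains $e$ and $v$, then the bar of $P'$ with the same extremities has the same factor, as one sees at $v$. We take $\kk_{\beta\cup\{u_2\}}$ as a tile and attach this factor to it.

There remain the bars starting at $u_1$, $u_2$ or $v$. Let $0=N_0\subseteq\dots\subseteq N_r=V$ be the kernel filtration at $v$. On $P$, the factors of $[u_1,v_j]$ and of $[v,v_j]$ are the $j$-th quotients of the filtrations induced by $N$ on $U_1/D(e)$ and on $V/U_1$. The same holds on $P'$ with $U_2$. We can therefore replace $V$, $U_\epsilon$ and $N_j$ with their images in $V/D(e)$. The sum $X\coloneqq U_1\oplus U_2\subseteq V$ is then direct, with projections $\pi_1,\pi_2$. Set
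\[
C_j\coloneqq N_j\cap X,\qquad R^\epsilon_j\coloneqq\pi_\epsilon(C_j),\qquad S^\epsilon_j\coloneqq C_j\cap U_\epsilon,\qquad Y_j\coloneqq\frac{N_j+X}{N_{j-1}+X}.
\]
Let $Z^\epsilon_{ij}$ be the factors of the pair of filtrations $(R^\epsilon,S^\epsilon)$ of $U_\epsilon$. As $S^\epsilon_j\subseteq R^\epsilon_j$, they vanish for $i>j$.

We claim that $Z^1_{ij}\cong Z^2_{ij}$ for $i<j$. For $i\leq j$, set $C_{i,j}\coloneqq C_i\cap(S^1_j\oplus S^2_j)$. Since $C_i\subseteq C_j$, if one component of an element of $C_i$ lies in $C_j$, then so does the other. Hence $\pi_1$ maps $C_{i,j}$ onto $R^1_i\cap S^1_j$, with kernel $S^2_i$. For $i<j$ this kernel is contained in $C_{i,j-1}$, whence
\[
Z^1_{ij}\cong C_{i,j}/(C_{i-1,j}+C_{i,j-1}).
\]
The right-hand side is symmetric in $U_1$ and $U_2$, which proves the claim.

We now add the following tiles, for $1\leq j\leq r$ and $1\leq i<j$.
\begin{center}
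\begin{tabular}{llll}
tile $T$ & bars on $P$ & bars on $P'$ & $Z_T(D)$\\ \hline
$\kk_{[v,v_j]}$ & $[v,v_j]$ & $[v,v_j]$ & $Y_j$\\
$\kk_{[u_1,v_j]}$ & $[u_1,v_j]$ & $[v,v_j]$ & $Z^1_{jj}$\\
$\kk_{[u_2,v_j]}$ & $[v,v_j]$ & $[u_2,v_j]$ & $Z^2_{jj}$\\
$T_{ij}$ & $[u_1,v_j]$, $[v,v_i]$ & $[u_2,v_j]$, $[v,v_i]$ & $Z^1_{ij}\cong Z^2_{ij}$
\end{tabular}
\end{center}
The tile $T_{ij}$ has $\kk^2$ on $[v,v_i]$, the two coordinate axes on $u_1$ and $u_2$, the space $\kk$ on $[v_{i+1},v_j]$, and zero elsewhere. The map $\kk^2\to\kk$ is the sum of the coordinates.

On $P$, the factor of $[u_1,v_j]$ is $S^1_j/S^1_{j-1}$, which is built from the $Z^1_{ij}$ with $i\leq j$. The filtration of $V/U_1$ induces $R^2$ on the subobject $X/U_1\cong U_2$. So the factor of $[v,v_i]$ is built from $Y_i$ and $R^2_i/R^2_{i-1}$, that is, from $Y_i$ and the $Z^2_{ij}$ with $j\geq i$. This proves Point~\ref{it:bars} for $P$, and $P'$ is symmetric. The clause $\Sq_2$ says that $V/X=0$, that is, that all $Y_j$ vanish. The tiles which violate it are exactly the $\kk_{[v,v_j]}$.

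\proofsubparagraph{Joins.}
Apply the previous case in the opposite category, and take the linear duals of the tiles.

\proofsubparagraph{Butterflies.}
Set $V\coloneqq D(v)$, $U_\epsilon\coloneqq D(u_\epsilon)$ and $K_\epsilon\coloneqq\ker(V\to D(w_\epsilon))$. Thus $U_\epsilon\subseteq K_\epsilon$, $D(e)=U_1\cap U_2$ and $D(c)=V/(K_1+K_2)$. Bars ending at $e$ or $u_\epsilon$, or starting at $w_\epsilon$ or $c$, have zero factors. Bars lying strictly before $e$, or strictly after $c$, give tiles as in the case of meets. The other tiles are the $\kk_S$, where $S$ is one of
\begin{gather*}
\{v\},\qquad\{u_\epsilon,v\},\qquad\{v,w_\epsilon\},\qquad\{u_1,v,w_2\},\qquad\{u_2,v,w_1\},\\
[x,e]\cup\{u_1,u_2,v\},\qquad\{v,w_1,w_2\}\cup[c,y].
\end{gather*}
Consider the two filtrations of $V$
\[
0\subseteq\dots\subseteq U_1\cap U_2\subseteq U_1\subseteq K_1\subseteq K_1+K_2\subseteq\dots\subseteq V
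\qquad\text{and}\qquad
0\subseteq U_2\subseteq K_2\subseteq V,
\]
where the dots stand for the images coming from the vertices before $e$, and for the kernels towards the vertices after $c$. Number the steps of the second filtration by $j\in\{1,2,3\}$. The following factors vanish for every admissible $D$: those with $j\neq1$ at the steps up to $U_1\cap U_2$, the one with $j=1$ at the step ending at $U_1$, the one with $j=3$ at the step ending at $K_1+K_2$, and those with $j\neq3$ at later steps. The lines of the remaining types are exactly those given at $v$ by the tiles $\kk_S$ above. We attach to each of these tiles the factor of its type.

The filtrations of $P$ and of $P'$ at $v$ consist of terms in our two filtrations. The clauses $\Exact$ for a diagonal, $\Sq_2$ and $\Sq_0$ are the inclusions $K_\epsilon\subseteq U_\epsilon$, $V\subseteq U_1+U_2$ and $K_1\cap K_2\subseteq0$. Both points thus follow from \cref{lem:birkhoff}.
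\end{proof}

\section{Decidability of the planar chase problem}\label{sec:dec}

\subsection{Pruning}\label{ssec:prune}

Let $\Gamma\cup\{\gamma\}$ be a normal set of clauses over a normal scheme. Assign each clause to a block in which it lies. The procedure is as follows.
\begin{enumerate}
\item Remove each tile which violates a hypothesis assigned to its block.
\item Repeat as long as possible: if $0<\tau<m$ and a bar $\beta$ of $P_\tau$ belongs to no remaining tile of one of the blocks $\tau$ and $\tau+1$, remove the tiles of the other block which have the bar $\beta$ on $P_\tau$.
\end{enumerate}
The tiles which remain are said to \emph{survive}, and their bars are \emph{live}. Two consecutive blocks give the same live bars on their common path.

\begin{proposition}\label{prop:prune}
For every model $D$ of\/ $\Gamma$, we have $Z_T(D)=0$ unless $T$ survives, and $B_\beta(D)=0$ unless $\beta$ is live. Moreover, the following statements are equivalent, and can be decided in time $O(n^3)$.
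\begin{enumerate}
\item\label{it:all} Every model of\/ $\Gamma$ satisfies $\gamma$.
\item\label{it:vect} Every model of\/ $\Gamma$ in $\kk$-vector spaces satisfies $\gamma$.
\item\label{it:surv} Every surviving tile of the block of $\gamma$ satisfies $\gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first claim follows by induction on the order of removal. For the first step, use Point~\ref{it:clauses} of \cref{lem:local}. For the second, Point~\ref{it:bars} of this lemma gives $B_\beta(D)=0$ when applied to one block, and then $Z_T(D)=0$ when applied to the other. By \cref{lem:local} again, (\ref{it:surv}) implies (\ref{it:all}), which implies (\ref{it:vect}).

Assume (\ref{it:vect}). Let $E_\tau$ be the direct sum of countably infinitely many copies of each surviving tile of the $\tau$-th block. The restrictions of $E_\tau$ and of $E_{\tau+1}$ to $P_\tau$ are both isomorphic to
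\begin{equation}\label{eq:M}
M_\tau\coloneqq\bigoplus_{\beta\text{ live on }P_\tau}\kk_\beta^{(\N)}.
\end{equation}
The union of the first $\tau$ blocks meets the next block exactly in $P_\tau$. We can thus glue the $E_\tau$ one after the other, along arbitrary isomorphisms. This gives a diagram $E$ whose restriction to each block is isomorphic to $E_\tau$. All its faces commute. Direct sums of vector spaces are exact, so $E$ is admissible and satisfies $\Gamma$. Hence it satisfies $\gamma$, and so does each surviving tile of the block of $\gamma$, as a direct summand.

There are $O(n)$ clauses and $O(n)$ blocks. Each block has $O(n^2)$ tiles, with at most four bars each. The first step thus takes time $O(n^3)$. So does the second one, if one keeps for each bar the number of remaining tiles on either side, as in unit propagation for Horn clauses~\cite{DG84}.
\end{proof}

\subsection{General planar chases}\label{ssec:proofmain}

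\begin{proof}[Proof of \cref{thm:main}]
For regular chases, combine \cref{prop:normal,prop:prune}. Otherwise, $\gamma$ is $\Null(p)$ or $\Exact(p)$, where $p=(a_1,b_1)$ does not occur in $\Gamma$ and crosses, at a vertex $v$, a path $(a_2,b_2)$ occurring in $\Gamma$. It suffices to treat $\Null(p)$. Indeed, a countermodel to $\Null(p)$ refutes $\Exact(p)$, and if $\Null(p)$ follows from $\Gamma$, then adding it to $\Gamma$ gives a regular chase.

Set $U_\epsilon\coloneqq\im a_\epsilon$ and $K_\epsilon\coloneqq\ker b_\epsilon$. We have to decide $U_1\subseteq K_1$. Consider the statements
\[
\text{(i)}\ U_1\subseteq U_2,\qquad
\text{(ii)}\ U_1\cap U_2\subseteq K_1,\qquad
\text{(iii)}\ K_2\subseteq K_1,\qquad
\text{(iv)}\ U_1\subseteq K_1+K_2.
\]
Let $f$ be the face with sink $v$ and $g$ the face with source $v$. Perform the construction of \cref{prop:normal} for $\Gamma$ alone, but add $f^\wedge$ and $g^\vee$ in Step~2, although $v$ is not a center. Before Step~3, also add arrows $a_2^+\to b_1^-$ and $a_1^+\to b_2^-$, one on each side of $v$. The four statements become
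\[
\Epi(f^\wedge\to a_1^+),\quad
\Null(f^\wedge\to a_2^+\to b_1^-),\quad
\Mono(b_1^-\to g^\vee),\quad
\Null(a_1^+\to b_2^-\to g^\vee).
\]
These paths cross no path of $\Gamma^\sharp$. By \cref{prop:prune}, we can decide which of the four statements follow from $\Gamma$, and the others have countermodels in $\kk$-vector spaces.

If (i) and (ii) follow from $\Gamma$, or if (iii) and (iv) do, then so does $U_1\subseteq K_1$. We show that, in all other cases, $U_1\subseteq K_1$ has a countermodel in $\kk$-vector spaces. Any countermodel to (ii) or (iv) is one. We are left with the case where (i) fails in a model $D$ and (iii) fails in a model $D'$. Choose $x\in U_1\setminus U_2$ in $D$ and $y\in K_2\setminus K_1$ in $D'$. Choose a linear map $\nu\colon D(v)\to\kk y$ which kills $U_2$ and sends $x$ to $y$. Then $\theta\coloneqq\id+\nu$ is an automorphism of $D(v)\oplus D'(v)$, with $\theta a_2=a_2$ and $b_2\theta=b_2$.

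In $D\oplus D'$, replace $a_1$ with $\theta a_1$. Away from the arrow $a_1$ nothing has changed, and away from the arrow $b_1$ the new diagram is isomorphic to the old one, through $\theta$. No face and no hypothesis involves both $a_1$ and $b_1$. Hence the new diagram is a model of $\Gamma$. Its composite along $p$ is nonzero, since $b_1\theta x$ has the component $b_1y\neq0$.
\end{proof}

\subsection{Small countermodels}

The infinite sums in \eqref{eq:M} cannot be avoided in general.

\begin{example}\label{ex:infinite}
Let $X_1,\dots,X_6$ be subobjects of $V$ with $X_3\subseteq X_4$. Assume that $X_1,X_2,X_3$ are pairwise complementary, and that so are $X_4,X_5,X_6$. These are planar hypotheses. The $X_i$ map to $V$ in this order, and form exact squares with a zero source for the pairs $(1,2)$, $(2,3)$, $(4,5)$ and $(5,6)$. The quotients by $X_1,X_3,X_4,X_6$ form exact squares with a zero sink for the pairs $(1,3)$ and $(4,6)$. The conclusion $\Epi(X_3\to X_4)$ holds if $V$ has finite length, since each $X_i$ has half this length. It fails for a vector space of countably infinite dimension, where $X_3\subsetneq X_4$ can be any subspaces of infinite dimension and codimension.
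\end{example}

\begin{theorem}\label{thm:finite}
A planar chase holds for all diagrams of objects of finite length if and only if it holds for finite-dimensional $\kk$-vector spaces. This is decidable in polynomial time.
\end{theorem}

\begin{proof}
The reductions of \cref{prop:normal} and \cref{ssec:proofmain} preserve finite length, so we consider the setting of \cref{ssec:prune}. Take an unknown $\mu_T\geq0$ for each tile, with $\mu_T=0$ if $T$ violates a hypothesis assigned to its block. For each bar of $P_\tau$, $0<\tau<m$, require the tiles having this bar to have the same total weight in the blocks $\tau$ and $\tau+1$. Require the tiles of the block of $\gamma$ which violate $\gamma$ to have total weight at least $1$.

By \cref{lem:local}, the lengths of the $Z_T(D)$ solve this linear program for any countermodel $D$ of finite length. Conversely, if there is a solution, there is one in integers. The sums $\bigoplus_TT^{\mu_T}$ can then be glued into a finite-dimensional countermodel, as in \cref{prop:prune}.
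\end{proof}

Without square clauses, much smaller diagrams suffice for regular chases. Call a diagram \emph{thin} if its objects are $0$ or $\kk$ and its morphisms are zero or the identity.

\begin{theorem}\label{thm:thin}
A regular planar chase without square clauses is valid if and only if it holds for thin diagrams. In particular, it is valid as soon as it holds in one nonzero abelian category.
\end{theorem}

\begin{proof}
The only cells of $Q^\sharp$ are triangles and butterflies. Their tiles are thin, with at most one bar on each side. If the chase is not valid, start from a surviving tile which violates a clause of $\gamma^\sharp$. Extend it to the left and to the right by surviving tiles with matching bars, and by zero once a tile has no bar on the relevant side. This gives a thin countermodel. It remains a countermodel if $\kk$ is replaced with any nonzero object of an abelian category.
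\end{proof}

\section{Connecting morphisms}\label{sec:connecting}

\begin{definition}[Staircase]
A \emph{staircase} in a pasting scheme is a sequence $z=(v_0,a_1,v_1,\dots,a_r,v_r)$, with $r\geq1$, where the arrow $a_i$ joins $v_{i-1}$ and $v_i$ in either direction. For $0<i<r$, the arrows $a_i$ and $a_{i+1}$ must both enter or both leave $v_i$. Moreover, $a_i$ must be strictly to the left of $a_{i+1}$ for all $i$, or strictly to its right for all $i$.
\end{definition}

In a diagram $D$, a family of elements $x_i\in D(v_i)$ is \emph{compatible} if each arrow $a_i$ maps the element at its source to the one at its target. The statement $\Single(z)$ says that $x_0=0$ implies $x_r=0$ for every compatible family. The statement $\Total(z)$ says that every $x_0$ extends to a compatible family. Together, they say that chasing along $z$ defines a morphism $D(v_0)\to D(v_r)$. The same statements for the reversed staircase $\bar z$ then say that this morphism is monic, resp.\ epic.

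\begin{example}
The snake lemma is about a morphism between exact rows $X_1\to X_2\to X_3\to0$ and $0\to Y_1\to Y_2\to Y_3$, with kernels $K_i$ and cokernels $C_i$. Add the cokernel $H$ of $K_2\to K_3$ and the kernel $H'$ of $C_1\to C_2$, and pad with zeros to get a grid. The construction of the connecting morphism, with exactness at both its ends, amounts to the fact that the staircase
\[
H\leftarrow K_3\to X_3\leftarrow X_2\to Y_2\leftarrow Y_1\to C_1\leftarrow H'
\]
defines an isomorphism.
\end{example}

\begin{theorem}\label{thm:connecting}
Let $\Gamma$ be the set of hypotheses of a planar chase, without square clauses, and let $z$ be a staircase. One can decide in polynomial time whether $\Single(z)$, resp.\ $\Total(z)$, holds in every model of\/ $\Gamma$. This is the case if and only if it holds in every model in $\kk$-vector spaces.
\end{theorem}

We first describe vectors up to symmetry. Let $D$ be a diagram over a path and $V\coloneqq D(v)$. The \emph{support} of $x\in V$ is the least down-set $L$ of bars through $v$ such that $x\in V(L)$. It exists because $L\mapsto V(L)$ preserves intersections.

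\begin{lemma}\label{lem:orbit}
Let $M$ be a direct sum of diagrams $\kk_\beta$ over a path. If two vectors of $M(v)$ have the same support, then an automorphism of $M$ maps one to the other.
\end{lemma}

\begin{proof}
Write $M=\bigoplus_\beta M^\beta$, where $M^\beta$ is a sum of copies of $\kk_\beta$, and $x=\sum_\beta x_\beta$ accordingly. The support of $x$ is the down-set generated by the $\beta$ with $x_\beta\neq0$. If $\beta<\beta'$ are bars through $v$, the identity on $\beta\cap\beta'$ defines a morphism $\kk_{\beta'}\to\kk_\beta$. So if $x_{\beta'}\neq0$, some morphism $\nu\colon M^{\beta'}\to M^\beta$ sends $x_{\beta'}$ to $-x_\beta$, and the automorphism $\id+\nu$ erases $x_\beta$. We can thus assume that both vectors have nonzero components exactly at the maximal bars of their support. It remains to change bases in each $M^\beta$.
\end{proof}

\begin{proof}[Proof of \cref{thm:connecting}]
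The statement $\Total(z)$ says that the image of $D(v_0)$ in the colimit of $D$ over $z$ is contained in that of $D(v_r)$. Its dual is $\Single(\bar z)$. Our assumptions are invariant under duality, and linear duality is exact and faithful. So it suffices to treat $\Single(z)$. We build $Q^\sharp$ for $\Gamma$ and prune the tiles. The only cells are triangles and butterflies.

Choose $\tau_i$ such that $P_{\tau_i}$ contains the arrow $a_i^-\to a_i^+$. It then contains the whole subdivision of $a_i$, since $a_i^-$ has one incoming arrow and $a_i^+$ one outgoing arrow. By definition of a staircase, the sequence $(\tau_i)$ is strictly monotone. The \emph{stations} are the pairs $(\tau_1,v_0)$, $(\tau_r,v_r)$, and $(\tau,v_i)$ for $0<i<r$ and $\tau$ between $\tau_i$ and $\tau_{i+1}$ inclusive. For each station $(\tau,v)$, the vertex $v$ lies on $P_\tau$. Stations are ordered along $z$, and two consecutive ones form a \emph{link} of one of two kinds.
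\begin{itemize}
\item An \emph{arrow link} joins $(\tau_i,v_{i-1})$ and $(\tau_i,v_i)$. Two elements are \emph{related} if $a_i$ maps one to the other. The \emph{tests} of the link are the $\kk_\beta$ for the live bars $\beta$ of $P_{\tau_i}$.
\item A \emph{block link} joins $(\tau-1,v)$ and $(\tau,v)$. Two elements are related if they are equal. The tests of the link are the surviving tiles of the $\tau$-th block.
\end{itemize}
For a station $\sigma=(\tau,v)$ and a down-set $L$ of bars of $P_\tau$ through $v$, let $D_\sigma(L)\subseteq D(v)$ be the associated subobject. For a neighboring station $\sigma'$, consider the following property of $D$, where $L$ and $L^\circ$ are down-sets at $\sigma$, and $L'$ is a down-set at $\sigma'$:
\begin{equation}\label{eq:incl}
\text{each element of $D_\sigma(L)$ related to an element of $D_{\sigma'}(L')$ lies in $D_\sigma(L^\circ)$.}
\end{equation}

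We claim that if \eqref{eq:incl} holds in all the tests of the link, then it holds in every model $D$. By \cref{lem:birkhoff}, it suffices to express \eqref{eq:incl} as an inclusion between terms in two filtrations of $D(v)$, such that the line of each type with a nonzero factor is given by a test. For an arrow link, take the filtrations of $P_\tau$, and recall that images and preimages of terms are terms. For a triangle, take those of the longer path. For a butterfly with center $v$, take the two filtrations used in \cref{lem:local}. For a butterfly with another center, the two paths have the same filtrations at $v$, and we take these. In each case, the condition on factors follows from the first claim of \cref{prop:prune}.

Here is the procedure. We keep a down-set $L_\sigma$ at each station. Initially it is empty at the first station, and contains all the bars through the vertex at the others. As long as there are neighbors $\sigma,\sigma'$ and a maximal element $\beta$ of $L_\sigma$ such that \eqref{eq:incl} holds in all tests for $(L,L',L^\circ)=(L_\sigma,L_{\sigma'},L_\sigma\setminus\{\beta\})$, we remove $\beta$ from $L_\sigma$. Tests are thin, so this takes polynomial time and does not depend on $\kk$. We answer positively if the down-set of the last station ends up empty.

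A compatible family with $x_0=0$ gives an element at each station $\sigma$. By the claim, this element lies in $D_\sigma(L_\sigma)$ throughout the procedure. So a positive answer is correct.

Assume now that the answer is negative, and consider a link $\sigma,\sigma'$. For each maximal $\beta\in L_\sigma$, some test $T$ contains related elements $y\in T_\sigma(L_\sigma)$ and $y'\in T_{\sigma'}(L_{\sigma'})$ with $y\notin T_\sigma(L_\sigma\setminus\{\beta\})$. The same holds with $\sigma$ and $\sigma'$ exchanged. Form the direct sum of countably infinitely many copies of each test, put these finitely many pairs in distinct summands, and add them up. We get two related vectors whose supports are exactly $L_\sigma$ and $L_{\sigma'}$.

The direct sum just formed is $E_\tau$ for a block link and $M_{\tau_i}$ for an arrow link, with the notations of the proof of \cref{prop:prune}. If two links share a station $(\tau,v)$, their diagrams restrict to copies of $M_\tau$, with marked vectors of the same support. By \cref{lem:orbit}, an isomorphism between these copies matches the vectors. We glue the $E_\tau$ along these isomorphisms, composing two of them on a path which carries an arrow link, and using arbitrary isomorphisms where none is prescribed. The result is a model of $\Gamma$ in which the marked vectors form a compatible family. We have $x_0=0$ and $x_r\neq0$, because the support of $x_0$ is empty and that of $x_r$ is not.
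\end{proof}

\section{Undecidability beyond planar chases}\label{sec:undec}

A \emph{three-dimensional grid} is the quiver whose vertices are the points of a finite box in $\mathbb Z^3$, with the arrows that increase one coordinate by one.

\begin{theorem}\label{thm:undec}
Validity is undecidable for each of the following classes.
\begin{enumerate}
\item Chases which satisfy the definition of a planar chase, except that paths may cross at one vertex of arbitrary degree.
\item Chases over three-dimensional grids.
\end{enumerate}
\end{theorem}

\begin{proof}
By the embedding theorem, a chase is valid if and only if it holds for abelian groups. We rely on a result of Hutchinson~\cite{Hut77}: some finite lattice presentation has an unsolvable word problem in every quasivariety of modular lattices containing the subgroup lattice of $\mathbb Z^{(\N)}$. It is thus undecidable whether finitely many lattice equations imply a given inclusion, for subgroups of an arbitrary abelian group $V$.

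After naming all subterms by variables, we can assume that each hypothesis has the form $X\cap Y\subseteq Z$ or $X\subseteq Y+Z$, and that the conclusion has the first form. Let $X_0,\dots,X_{r-1}$ be the list, with repetitions, of the variables as they are written in these conditions. Each condition then reads
\[
X_i\cap X_{i+1}\subseteq X_{i+2}\qquad\text{or}\qquad X_i\subseteq X_{i+1}+X_{i+2}.
\]

\proofsubparagraph{One vertex with crossings.}
Take monic arrows $U_i\to V$ and epic arrows $V\to W_i$, both ordered by $i$. Require $U_i\to V\to W_j$ to be exact whenever $X_i$ and $X_j$ are the same variable. Add as faces the pullbacks $U_{i,i+1}$ of $U_i$ and $U_{i+1}$ over $V$, then the pullbacks $U_{i,i+1,i+2}$ of $U_{i,i+1}$ and $U_{i+1,i+2}$ over $U_{i+1}$, and a zero source mapping to the latter. Dually, add pushouts of the $W_i$ and a zero sink. The two kinds of conditions become $\Epi(U_{i,i+1,i+2}\to U_{i,i+1})$ and $\Mono(W_{i+1,i+2}\to W_{i,i+1,i+2})$.

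\proofsubparagraph{Grids.}
Take the box $0\leq x,z<3r$, $-6r-7\leq y\leq7$. Write $\pt{x,z,\ell}$ for the vertex $(x,y,z)$ of \emph{level} $\ell=x+y+z$. The vertices with given $x$ and $z$ form a \emph{column}, which contains all the levels from $-7$ to $7$. A \emph{junction} is a column $(3i+2,3j)$ such that $X_i$ and $X_j$ are the same variable.

We first attach a diagram to each assignment of subgroups of $V$ to the variables. Set $A_x\coloneqq X_{\lfloor x/3\rfloor}$, and omit below the indices out of range.
\begin{itemize}
\item For $h\geq0$, the vertex $\pt{x,z,-3-h}$ carries $A_x\cap\dots\cap A_{x+h}$, and $\pt{x,z,3+h}$ carries $V/(A_{z-h}+\dots+A_z)$.
\item For a junction $(x,z)$, the vertex $\pt{x,z,-1}$ and its immediate predecessors carry $A_x$. The vertex $\pt{x,z,1}$ and its immediate successors carry $V/A_z$.
\item The other vertices, called \emph{plain}, carry $V$.
\end{itemize}
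Along each arrow, the identity of $V$ induces a map between these subquotients. Near a junction, this uses $A_{x-2}=A_{x-1}=A_x$ and $A_z=A_{z+1}=A_{z+2}$. We get a commutative diagram, which satisfies the following hypotheses.
\begin{enumerate}
\item In each column, the arrows ending at a level $\leq0$ are monic, and those starting at a level $\geq0$ are epic. All arrows between plain vertices are isomorphisms.
\item The arrows leaving $\pt{x,z,-4}$ for $x\not\equiv2\pmod3$ are isomorphisms, and so are those entering $\pt{x,z,4}$ for $z\not\equiv0\pmod3$.
\item In a junction, the arrows between the levels $-3$ and $-1$, and between the levels $1$ and $3$, are isomorphisms. The path from level $-1$ to level $1$ is exact.
\item The squares in the directions $x,y$ whose source has level $\leq-4$ are pullbacks. Those in the directions $y,z$ whose sink has level $\geq4$ are pushouts.
\end{enumerate}

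Conversely, consider any model of these hypotheses. The plain vertices of a column are consecutive and include level $0$, and we identify their groups along the column. For two adjacent columns, the arrows between plain vertices start at consecutive levels, among which $-1$ or $0$. By commutativity, they all give the same isomorphism. These isomorphisms commute around each unit square of columns, because some square in the directions $x,z$ over it has four plain vertices. Indeed, if one of the four columns is a junction, take the square through its vertex of level $0$. Otherwise, take the square with levels $-1,0,0,1$. So we can identify all plain groups with a single group $V$, and all arrows between them with its identity.

By the first hypothesis and commutativity, the vertices of level $\leq0$ now carry subgroups of $V$ with their inclusions, and those of level $\geq0$ carry quotients with their projections. By the second, the subgroup at $\pt{x,z,-3}$ only depends on $\lfloor x/3\rfloor$, and the quotient at $\pt{x,z,3}$ only depends on $\lfloor z/3\rfloor$. By the third, they are $A_x$ and $V/A_z$ for a well-defined assignment of the variables. By the fourth and induction on $h\leq4$, the vertices $\pt{x,z,-3-h}$ with $x+h<3r$, and $\pt{x,z,3+h}$ with $z\geq h$, carry the same groups as in the diagram attached to this assignment.

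In every model, the two kinds of conditions are therefore equivalent to
\[
\Epi\bigl(\pt{3i+2,0,-7}\to\pt{3i+2,0,-6}\bigr)
\quad\text{and}\quad
\Mono\bigl(\pt{0,3i+6,6}\to\pt{0,3i+6,7}\bigr).
\]
Translating in this way the hypotheses and the conclusion, we obtain a chase which is valid if and only if the given implication between subgroups is.
\end{proof}

\section{Conclusion}\label{sec:concl}

Planar chases form a fragment of the theory of~\cite{MP24} which includes exactness and is decidable in cubic time. For a valid chase, the sequence of removed tiles is a certificate of polynomial size, whose steps are instances of \cref{lem:local}. For an invalid one, the surviving tiles describe a countermodel. We have not implemented the procedure. The only existence statements it covers are those given by staircases, and we do not know whether \cref{thm:connecting} remains true with square hypotheses. Our reduction for three-dimensional grids uses pullbacks and pushouts, and does not settle the case of triple complexes.

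The decision procedure for commutativity of~\cite{MP24} has been implemented by Guillemet, Mahboubi and Piquerez~\cite{GMP24}. For exactness, Himmel~\cite{Him20} provides a semi-automatic tactic, and Hofstadler, Raab and Regensburger~\cite{HRR22} a semi-decision procedure based on noncommutative polynomials. Posur~\cite{Pos21} computes in free abelian categories. This applies to any acyclic shape, but needs hypotheses that are linear relations between paths, so that the five lemma first has to be reformulated. Undecidability for unrestricted shapes is due to Hutchinson~\cite{Hut73}; see also Lipshitz~\cite{Lip74} for the lattice problem. The contribution of \cref{thm:undec} is only to locate it next to the planar case.

The closest positive results concern double complexes and other distributive situations. Bergman~\cite{Ber12} derives the classical lemmas from one local statement, the salamander lemma. Grandis~\cite{Gra12} builds universal models for several homological theories from Birkhoff's theorem on two chains, which is also our basic tool. Bounded double complexes of vector spaces are direct sums of squares and zigzags~\cite{KQ20,Ste21}, which gives a test by thin diagrams in that setting. \Cref{thm:main,thm:thin} apply to grids that admit no such decomposition.

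Several ingredients come from persistence theory. The objects $B_\beta$ are the factors of the functorial filtration used by Crawley-Boevey~\cite{CB15}. The tiles $T_{ij}$ are the switches of vineyards~\cite{CEM06}, which also appear in the normal rulings of Legendrian fronts~\cite{PC05}. Morozov and Patel~\cite{MoP21} sweep a grid with paths to compute an invariant of one given diagram of vector spaces, whereas we reason on all the models of a set of hypotheses. Finally, \cref{lem:orbit} is analogous to the description of orbits in finite abelian groups by order ideals~\cite{DP11}, and the use of infinite multiplicities is a form of Eilenberg's swindle.

\end{document}
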